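# STRONG CONVERGENCE OF THE TSENG EXTRAGRADIENT METHOD WHEN THE CONSTRAINTS ARE VISITED WITH UNBOUNDED GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a combination of the methods of Tseng, Mann and Yamada for a strongly monotone, Lipschitz variational inequality in a Hilbert space. The feasible set is a nonempty intersection of constraints of two kinds: solution sets of monotone Lipschitz variational inequalities, and fixed point sets of quasi-nonexpansive mappings with a demiclosedness property. Tong and Tian proved strong convergence for one constraint of each kind, visited alternately. We allow unbounded gaps between visits and vanishing relaxations. We keep the assumptions that the descent parameters tend to zero with divergent sum and that the Mann parameters stay away from one. We identify a condition on the schedule that is necessary for convergence on all problems. For two constraints it is also sufficient, and for three it is not. It becomes sufficient for countably many constraints after adding an averaging step, which uses one stored vector and a slowly vanishing threshold. The counterexample also gives four closed convex cones with a product of metric projections that does not converge weakly.

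**Keywords.** Fixed point problem; Tseng extragradient method; Unrestricted products; Variational inequality problem; Yamada's algorithm.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$
We write $VI(C,A)$ for its solution set.

For monotone Lipschitz $A$, Tseng's method [14] needs a single projection per step:
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=y_n-\lambda_n(Ay_n-Ax_n). \tag{1.2}$$
Tong and Tian [13] chose $\lambda_n$ by backtracking. They followed (1.2) by a Mann step for a quasi-nonexpansive mapping $U$ and a step of Yamada's method [15] for a strongly monotone Lipschitz operator $F$:
$$x_{n+1}=(I-\tau\alpha_nF)\big((1-\beta_n)z_n+\beta_nUz_n\big). \tag{1.3}$$
Suppose that $I-U$ is demiclosed at zero and $\Omega=VI(C,A)\cap Fix(U)\neq\emptyset$. For suitable $\tau$, their Theorem 3.1 gives strong convergence to the point of $VI(\Omega,F)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\in[a,b]\subset(0,1)$. Tan, Liu and Qin [12] added inertia and treated demicontractive mappings. In both papers, each constraint acts in every iteration with a strength bounded below.

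For several constraints, the usual assumption is that each one is revisited after a bounded number of steps; see Cegielski and Zalas [4] and, for outer approximation methods, Combettes [5]. Without bounded gaps, even weak convergence of a plain product of projections is delicate. Amemiya and Ando [1] proved it for finitely many closed subspaces. Dye and Reich [6] proved it for three closed convex sets with a common point. Borodin and Kopecká [3] record the case of more convex sets as open. Norm convergence can fail for two convex sets [7] and for three subspaces [8].

One can avoid the difficulty by discarding steps until the gaps are bounded, or by storing a growing list of half-spaces, as in the shrinking projection method [11]. We ask what happens when every prescribed step is carried out and the memory is bounded. The answer involves condition (W) of Section 3. It says that the sum of the $\alpha_n$ spent while a constraint waits for one unit of relaxation tends to zero. Under the assumptions on the operators made in [13], we prove the following.

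1. Condition (W) is necessary for convergence on all problems (Proposition 3.1).
2. For two constraints, (W) is sufficient (Theorem 3.1). This contains the theorem of [13] and replaces $\beta_n\ge a$ by an exact condition.
3. For countably many constraints, (W) is sufficient after an averaging step with a suitable threshold is added (Theorem 3.2). Every order that visits each constraint infinitely often can then be used, with suitable parameters.
4. Without that step, (W) is not sufficient for three constraints. For six, there is an order for which no nonsummable $\{\alpha_n\}$ works (Theorem 4.1).

Theorem 4.1 also answers negatively the weak convergence question recorded in [3]. It uses four sets, which is the smallest possible number by [6]. We are not aware of an earlier counterexample.

Section 2 collects the tools. Section 3 contains the algorithms and the convergence theorems, and Section 4 contains the counterexample.

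## 2. PRELIMINARIES

**Definition 2.1.** Let $T:H\to H$.

(i) $T$ is $\eta$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$. It is monotone if this holds with $\eta=0$.

(ii) $T$ is quasi-nonexpansive if $Fix(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(T)$. In this case $Fix(T)$ is closed and convex.

(iii) $I-T$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Fix $\gamma>0$ and $l,\mu\in(0,1)$. Given $x\in H$, let $\lambda$ be the largest element of $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(x-\lambda Ax)$ satisfies $\lambda\|Ax-Ay\|\le\mu\|x-y\|$. The *Tseng operator* of $(C,A)$ is
$$Tx=y-\lambda(Ay-Ax). \tag{2.1}$$

**Lemma 2.1** ([13, Lemmas 3.1 and 3.2]). *If $A$ is monotone and $L$-Lipschitz, then $\lambda$ exists, $\min\{\gamma,\mu l/L\}\le\lambda\le\gamma$, and*
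$$\|Tx-q\|^2\le\|x-q\|^2-(1-\mu^2)\|x-y\|^2,\quad\forall q\in VI(C,A).$$

**Lemma 2.2** (Minty's lemma). *If $A$ is monotone and continuous, then $x\in C$ solves (1.1) if and only if $\langle Az,x-z\rangle\le0$ for all $z\in C$.*

**Lemma 2.3** (Schoenberg [10]). *For every separable real Hilbert space $X$, there are a separable real Hilbert space $H$ and a map $\Phi:X\to H$ whose range has dense linear span and which satisfies*
$$\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2},\quad\forall x,y\in X.$$

We use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, as well as the identity behind Opial's lemma [9]:
$$x_n\rightharpoonup\xi\quad\Longrightarrow\quad\|x_n-z\|^2=\|x_n-\xi\|^2+\|\xi-z\|^2+o(1). \tag{2.2}$$

Intervals of indices are finite sets of consecutive nonnegative integers. For a sequence $\{a_n\}$ and an interval $J$, we put $a(J)=\sum_{n\in J}a_n$. The letter $K$ denotes a constant that may change from line to line.

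## 3. MAIN RESULTS

Fix $b\in(0,1)$ and $\tau>0$. We are given finitely or countably many constraints $\Omega_1,\Omega_2,\dots$, each of one of the following kinds.

- $\Omega_i=VI(C_i,A_i)$, where $C_i$ is nonempty, closed and convex, and $A_i:H\to H$ is monotone and Lipschitz. Then $T_i$ is the Tseng operator of $(C_i,A_i)$.
- $\Omega_i=Fix(U_i)$, where $U_i:H\to H$ is quasi-nonexpansive and $I-U_i$ is demiclosed at zero. Then $T_i=(1-b)I+bU_i$.

The Lipschitz constants need not be known or uniformly bounded. We assume that $\Omega=\bigcap_i\Omega_i\neq\emptyset$ and that $F:H\to H$ is $\eta$-strongly monotone and Lipschitz. We denote by $p$ the unique point of $VI(\Omega,F)$.

A *schedule* consists of constraint indices $i(n)$, relaxations $\theta_n\in[0,1]$ and parameters $\alpha_n\in[0,1]$ such that
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.$$

**Algorithm 3.1.**

Step 1: Choose $x_0\in H$ and set $n=0$.

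Step 2: Compute $t_n=x_n+\theta_n(T_{i(n)}x_n-x_n)$.

Step 3: Compute $s_n=t_n-\tau\alpha_nFt_n$.

Step 4: Put $x_{n+1}=s_n$. Increase $n$ by one and go to Step 2.

**Algorithm 3.2.** Choose positive numbers $\delta_n\to0$ and put $v_0=x_0$. Proceed as in Algorithm 3.1, with the update in Step 4 replaced by
$$(x_{n+1},v_{n+1})=\begin{cases}(s_n,\,v_n),&\|s_n-v_n\|\le\delta_n,\\[2pt] \left(\frac{s_n+v_n}{2},\,\frac{s_n+v_n}{2}\right),&\|s_n-v_n\|>\delta_n.\end{cases}$$

Averaging with a stored iterate also appears in the Lookahead method [16], where it is done after a fixed number of steps. Here it is triggered by distance.

Put $\theta^i_n=\theta_n$ if $i(n)=i$, and $\theta_n^i=0$ otherwise. Define
$$W_i(n)=\max\big\{\alpha([k,n]):\ 0\le k\le n,\ \theta^i([k,n))<1\big\}.$$
Our condition on the schedule is
$$\lim_{n\to\infty}W_i(n)=0\quad\text{for every } i. \tag{W}$$

**Lemma 3.1.** *For each $i$, $Fix(T_i)=\Omega_i$ and $I-T_i$ is demiclosed at zero. With $c=\min\{\frac{1-\mu}{1+\mu},\frac{1-b}{b}\}$, we have*
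$$\|x+\theta(T_ix-x)-q\|^2\le\|x-q\|^2-c\,\theta\|T_ix-x\|^2 \tag{3.1}$$
*for all $x\in H$, $q\in\Omega_i$ and $\theta\in[0,1]$.*

*Proof.* By convexity, it suffices to prove (3.1) for $\theta=1$. For a fixed point constraint, the assertions follow from $I-T_i=b(I-U_i)$ and
$$\|T_ix-q\|^2\le\|x-q\|^2-b(1-b)\|U_ix-x\|^2.$$

For the operator (2.1), the step size rule gives
$$(1-\mu)\|x-y\|\le\|x-Tx\|\le(1+\mu)\|x-y\|.$$
Hence $Fix(T)=VI(C,A)$, and (3.1) follows from Lemma 2.1. Since $x-Tx=(x-\lambda Ax-y)+\lambda Ay$, the projection inequality and monotonicity give
$$\langle x-Tx,y-z\rangle\ge\lambda\langle Ay,y-z\rangle\ge\lambda\langle Az,y-z\rangle,\quad\forall z\in C.$$
Suppose $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$. The corresponding points $y_n$ converge weakly to $x$, so $x\in C$. The step sizes are bounded below, so $\langle Az,x-z\rangle\le0$ for all $z\in C$. Lemma 2.2 completes the proof. □

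From here to the end of the proof of Theorem 3.2, we translate the space so that $p=0$. With $u=-\tau F(0)$, we have
$$\langle u,q\rangle\le0,\quad\forall q\in\Omega. \tag{3.2}$$
For Algorithm 3.1, put $E_n=\|x_n\|^2$ and $\Delta_n=0$. For Algorithm 3.2, put $E_n=\|x_n\|^2+\|v_n\|^2$ and $\Delta_n=2\|v_{n+1}-v_n\|$. In the latter case, either $\Delta_n=0$ or $\Delta_n=\|s_n-v_n\|>\delta_n$. Finally, put
$$h=\tau\eta,\qquad r_n=\|T_{i(n)}x_n-x_n\|,\qquad \ell_n=\tfrac c2\theta_nr_n^2+\tfrac12\Delta_n^2.$$

**Lemma 3.2.** *For both algorithms, the iterates are bounded and*
$$E_{n+1}\le E_n-\ell_n+\alpha_n\big(2\langle u,x_n\rangle-hE_n+o(1)\big). \tag{3.3}$$
*In particular, $\sup\{\ell(J):\alpha(J)\le2\}<\infty$.*

*Proof.* Let $L_F$ be a Lipschitz constant of $F$. The square of the Lipschitz constant of $I-\tau\alpha_nF$ is at most $1-2h\alpha_n+\tau^2L_F^2\alpha_n^2$. Also $\|t_n\|\le\|x_n\|$. So, for large $n$,
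$$\|s_n\|\le(1-h\alpha_n/2)\|x_n\|+\alpha_n\|u\|\le\max\{\|x_n\|,R\},\qquad R=2\|u\|/h.$$
This proves boundedness for Algorithm 3.1.

For Algorithm 3.2, we have $\|x_{n+1}-v_{n+1}\|\le\delta_n$, and the parallelogram law gives
$$E_{n+1}=\|s_n\|^2+\|v_n\|^2-\tfrac12\Delta_n^2. \tag{3.4}$$
For large $n$, it follows that $E_{n+1}\le E_n$ if $\|x_n\|\ge R$, and that $E_{n+1}\le R^2+(R+\sup_k\delta_k)^2$ otherwise. So these iterates are bounded too.

The function $x\mapsto\langle Fx,x\rangle$ is Lipschitz on bounded sets, and $\|t_n-x_n\|=\theta_nr_n$. Expanding $\|s_n\|^2$ and using (3.1), Young's inequality and strong monotonicity, we get
$$\begin{aligned}\|s_n\|^2&\le\|x_n\|^2-c\theta_nr_n^2-2\tau\alpha_n\langle Fx_n,x_n\rangle+K\alpha_n\theta_nr_n+K\alpha_n^2\\&\le\|x_n\|^2-\tfrac c2\theta_nr_n^2+2\alpha_n\langle u,x_n\rangle-2h\alpha_n\|x_n\|^2+K\alpha_n^2.\end{aligned}$$
For both algorithms, $E_n\le2\|x_n\|^2+o(1)$. Together with (3.4), this proves (3.3). Summing (3.3) gives the last assertion. □

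**Lemma 3.3.** *Suppose that $x_n\not\to0$. Then there is $\rho>0$ with the following property. Let $V_n\ge0$ satisfy $V^*=\sup\{V(J):\alpha(J)\le2\}<\infty$. Let $I_1,I_2,\dots$ be a partition of the indices into consecutive intervals with $\alpha(I_j)\to0$. Then, for some $K$ and infinitely many $j$,*
$$\max_{n\in I_j}\langle u,x_n\rangle>\rho,\qquad V(I_j\cup I_{j+1})\le K\alpha(I_j). \tag{3.5}$$

*Proof.* We first show that, for some $\rho>0$, there are arbitrarily late intervals $J$ with
$$\alpha(J)\le1,\qquad\sum_{n\in J}\alpha_n\langle u,x_n\rangle\ge4\rho. \tag{3.6}$$
Suppose not, and let $\varepsilon>0$. By (3.3), every sufficiently late interval $[k,n)$ with $\alpha([k,n))\le1$ satisfies
$$E_n\le E_k-h\sum_{k\le j<n}\alpha_jE_j+\varepsilon.$$
Applied to subintervals, this gives $E_j\ge E_n-\varepsilon$ for $k\le j<n$. For each large $n$, choose $k$ with $\frac12\le\alpha([k,n))\le1$. Then $k\to\infty$ and
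$$(1+h/2)E_n\le E_k+(1+h)\varepsilon.$$
Hence $\limsup E_n\le2(1+h)\varepsilon/h$ for every $\varepsilon>0$, which contradicts $x_n\not\to0$.

Take a late interval $J$ satisfying (3.6). Removing the at most two incomplete pieces of the partition at its ends changes the sum by $o(1)$. So we may assume that $J$ is a union of intervals $I_j$ and that the sum is at least $3\rho$. Since $\sum_{I_j\subset J}V(I_j\cup I_{j+1})\le2V^*$, we obtain
$$\sum_{I_j\subset J}\Big[\sum_{n\in I_j}\alpha_n\big(\langle u,x_n\rangle-\rho\big)-\frac{\rho}{2V^*+1}V(I_j\cup I_{j+1})\Big]\ge\rho.$$
One of the brackets is positive. Since $\{x_n\}$ is bounded, the corresponding $j$ satisfies (3.5). □

Assume (W), and fix $m$ not exceeding the number of constraints. Since $\sum\alpha_n=\infty$, we have $\sum_n\theta^i_n=\infty$ for each $i$. We can therefore divide the indices into *$m$-rounds* $I_1,I_2,\dots$. Each round is the shortest interval following the previous one such that $\theta^i(I_j)\ge1$ for all $i\le m$. By minimality,
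$$\alpha(I_j)\le\max_{i\le m}W_i(\max I_j)\to0. \tag{3.7}$$

**Theorem 3.1.** *Suppose that there are two constraints and that the schedule satisfies (W). Then the sequence generated by Algorithm 3.1 converges strongly to $p$.*

*Proof.* Suppose that $x_n\not\to0$. Let $\Omega_0=\Omega\cap\overline{\operatorname{span}}\{x_n\}$, and let $\{q_k\}_{k\ge1}$ be dense in this separable set. For $q\in\Omega$,
$$\|x_{n+1}-q\|\le\|x_n-q\|+K\alpha_n,$$
where $K$ does not depend on $q$. Hence the total variation of $n\mapsto\|x_n-q\|$ on an interval $J$ is at most $2K\alpha(J)+\operatorname{diam}\{x_n\}$. So Lemma 3.3 applies to the $2$-rounds and to
$$V_n=\ell_n+\sum_{k\ge1}2^{-k}\big|\,\|x_{n+1}-q_k\|-\|x_n-q_k\|\,\big|.$$

Let $j\to\infty$ through indices satisfying (3.5), and write $J_j=I_j\cup I_{j+1}$. Then $\alpha(J_j)\to0$ and $V(J_j)\to0$. By density,
$$\max_{n,n'\in J_j}\big|\,\|x_n-q\|-\|x_{n'}-q\|\,\big|\to0,\quad\forall q\in\Omega_0. \tag{3.8}$$

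Choose positive $\varepsilon_j\to0$ with $\sum_{n\in J_j}\theta_nr_n^2\le\varepsilon_j^2$. Call an index $n\in J_j$ *small* if $r_n\le\varepsilon_j$. Then
$$\sum_{n\in J_j\text{ not small}}\theta_nr_n\le\varepsilon_j. \tag{3.9}$$
Since $\theta^i(I_{j+1})\ge1$, each of the two constraints has a small index in $I_{j+1}$.

We now choose four indices, all depending on $j$.

- Let $n_0\in I_j$ satisfy $\langle u,x_{n_0}\rangle>\rho$.
- Let $n_1\ge n_0$ be the first small index. After passing to a subsequence and relabelling, assume $i(n_1)=1$.
- Let $n_3>n_1$ be the first small index with $i(n_3)=2$.
- Let $n_2$ be the last small index before $n_3$. Then $i(n_2)=1$.

By (3.9) and $\alpha(J_j)\to0$, both $x_{n_1}-x_{n_0}$ and $x_{n_3}-x_{n_2}$ tend to zero. Pass to a subsequence with $x_{n_0}\rightharpoonup\xi$ and $x_{n_3}\rightharpoonup\xi'$. Demiclosedness gives $\xi\in\Omega_1$ and $\xi'\in\Omega_1\cap\Omega_2$. Thus $\xi'\in\Omega_0$.

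No index in $[n_0,n_3)$ that belongs to constraint 2 is small. Using (3.1) for constraint 1 and (3.9) for constraint 2, we obtain
$$\|x_{n_3}-\xi\|\le\|x_{n_0}-\xi\|+o(1).$$
Now (2.2), applied twice, and (3.8) give
$$2\|\xi-\xi'\|^2=\big(\|x_{n_0}-\xi'\|^2-\|x_{n_3}-\xi'\|^2\big)+\big(\|x_{n_3}-\xi\|^2-\|x_{n_0}-\xi\|^2\big)+o(1)\le o(1).$$
Hence $\xi=\xi'\in\Omega$. But $\langle u,\xi\rangle\ge\rho$, which contradicts (3.2). □

**Theorem 3.2.** *Let the family of constraints be finite or countable. Suppose that $\{\delta_n\}$ is positive, nonincreasing and tends to zero, and that*
$$W_i(n)/\delta_n\to0\quad\text{for every } i. \tag{3.10}$$
*Then the sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to $p$. Whenever (W) holds, such a sequence $\{\delta_n\}$ exists and can be chosen depending only on the schedule.*

*Proof.* Note that (3.10) implies (W). Suppose that $x_n\not\to0$, and take $\rho$ from Lemma 3.3. Fix $m$, and apply that lemma to the $m$-rounds and to $V_n=\ell_n$. Let $j\to\infty$ through indices satisfying (3.5), and put $e_j=\max I_j$. By (3.7) and (3.10),
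$$\ell(I_j)=o(\delta_{e_j}).$$
Each nonzero $\Delta_n$ with $n\in I_j$ exceeds $\delta_{e_j}$. Therefore
$$\sum_{n\in I_j}\|v_{n+1}-v_n\|\le\sum_{n\in I_j}\frac{\Delta_n^2}{2\delta_{e_j}}\le\frac{\ell(I_j)}{\delta_{e_j}}\to0.$$
Since $x_n-v_n\to0$, the diameter of $\{x_n:n\in I_j\}$ tends to zero.

For each $i\le m$, we have $\theta^i(I_j)\ge1$. So some $n\in I_j$ satisfies $i(n)=i$ and $r_n^2\le2\ell(I_j)/c$. By (3.5) and demiclosedness, $\{x_n\}$ has a weak cluster point
$$\xi_m\in\Omega_1\cap\dots\cap\Omega_m,\qquad\langle u,\xi_m\rangle\ge\rho.$$
For a finite family, this contradicts (3.2). For an infinite family, $\rho$ does not depend on $m$, and $\{\xi_m\}$ is bounded. Any weak cluster point of $\{\xi_m\}$ lies in $\Omega$ and again contradicts (3.2).

For the last assertion, take
$$\delta_n^2=\sup_{k\ge n}\sum_i2^{-i}\min\{1,W_i(k)\}.$$
This sequence is positive and nonincreasing, and it tends to zero under (W). Moreover, $W_i(n)\le2^i\delta_n^2$ for all large $n$. □

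**Proposition 3.1.** *Suppose that a schedule violates (W). Then there is a problem in $H=\mathbb R$, with constraints of any prescribed kinds, on which neither algorithm converges to $p$, whatever $x_0$ and $\delta_n\to0$ are chosen.*

*Proof.* Let $W_i(n)\ge\varepsilon>0$ for infinitely many $n$. For constraint $i$, take $(C_i,A_i)=(\{0\},0)$ or $U_i=0$. For every other constraint, take $(\mathbb R,0)$ or the identity. Put $Fx=(x-1)/\tau$. Then $p=0$.

Suppose that $x_n\to0$. Put $y_n=x_n$ for Algorithm 3.1, and $y_n=x_n+v_n$ for Algorithm 3.2. Then $y_n\to0$, $t_n\to0$, and
$$y_{j+1}-y_j=\theta^i_j(T_ix_j-x_j)+\alpha_j(1-t_j).$$
For each $n$ as above, take the largest $k$ with $\alpha([k,n])\ge\varepsilon$. Then $\theta^i([k,n))<1$ and $k\to\infty$. Summing the identity over $[k,n)$ gives $\alpha([k,n))\to0$. Since $\alpha_n\to0$, this is a contradiction. □

**Corollary 3.1.** *Let $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\in[0,b]$. The method (1.2)–(1.3) of [13] converges strongly to $p$ for all data satisfying the assumptions of this section if and only if*
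$$\max\big\{\alpha([k,n]):\ k\le n,\ \beta([k,n))<b\big\}\to0.$$

*Proof.* One iteration of (1.2)–(1.3) consists of two steps of Algorithm 3.1. The first is a Tseng step with relaxation $1$ and descent parameter $0$. The second is a Mann step with relaxation $\beta_n/b$ and descent parameter $\alpha_n$. Condition (W) is automatic for the first constraint, and for the second it is the displayed condition. Apply Theorem 3.1 and Proposition 3.1. □

**Remark 3.1.** (i) The condition of Corollary 3.1 holds if $\beta_n\ge a>0$, which recovers [13, Theorem 3.1]. It also holds for $\alpha_n=1/(n+2)$ when $\beta_n=b$ at the perfect squares and $\beta_n=0$ elsewhere.

(ii) Let the order and the relaxations be arbitrary, subject only to $\sum_n\theta_n^i=\infty$ for every $i$. Parameters for Theorem 3.2 can be chosen during the run. End round $j$ as soon as each constraint $i\le j$ has received total relaxation at least $1$ in that round. Use $\delta_n=j^{-1/2}$ throughout the round. Use $\alpha_n=1/j$ at its last step and $\alpha_n=0$ at its other steps. Then $W_i(n)\le2/(j-1)$ in round $j>i$, so (3.10) holds.

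## 4. THE COUNTEREXAMPLE

This section shows that Theorem 3.1 does not extend to three constraints and that the averaging step cannot be omitted from Theorem 3.2. We first construct a polygonal path whose sides receive three colours cyclically. Along each side, the path approaches all later sides of the same colour. Nevertheless, the path is unbounded and returns to a fixed ball infinitely often.

**Lemma 4.1.** *There is a sequence $\{a_s\}_{s\ge0}$ in a separable real Hilbert space $X$ such that $a_{s+1}\neq a_s$,*
$$\liminf_s\|a_s\|<\infty=\limsup_s\|a_s\|,$$
*and*
$$\langle a_{s+1}-a_s,\ a_t-a_{s+1}\rangle\ge0\quad\text{whenever } t\ge s+3 \text{ and } t-s\equiv0\text{ or }1\pmod 3. \tag{4.1}$$

*Proof.* The notation of this proof is independent of the preceding sections.

*Step 1: Parameters.* Put
$$M_1=1,\qquad M_{j+1}=2^{j+3}\Big(11+\sum_{k\le j}M_k^2\Big),\qquad L_k=2^kM_k^2,\qquad\sigma_k=M_k/L_k.$$
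Then $L_k\sigma_k^2=2^{-k}$.

For $k\ge1$, let $G_k$ be an ordered group of $L_k$ symbols, called *stages*. Let $R_1,R_2,\dots$ be further single stages. Number all stages by $l=1,2,\dots$ in the order
$$G_1,\ G_2,\ R_1,\ G_3,\ R_2,\ G_4,\ R_3,\ \dots$$
Put $D_l=M_k^2$ if stage $l$ belongs to $G_k$, and $D_l=M_{j+1}$ if stage $l$ is $R_j$.

Let $\nu_0=1$. Choose positive integers $N_l$ successively, so large that
$$\nu_l=(2^lN_l)^{-1/2}\qquad\text{and}\qquad\epsilon_l=\frac{2D_l}{N_l\nu_l}$$
are both at most $\nu_{l-1}/2$. This is possible because, for fixed $l$, both are constant multiples of $N_l^{-1/2}$.

*Step 2: The itinerary.* The indices $s=0,1,2,\dots$ are divided into consecutive *tours*. Tour $j\ge1$ passes through the stages of $G_1,\dots,G_j$ and then through $R_j$. Thus stage numbers increase within a tour, and each $R_j$ is visited only once. Every passage through stage $l$ occupies $N_l+1$ consecutive indices. We write $l(s)$ for the stage of index $s$.

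Step $s$ leads from index $s$ to index $s+1$. We call it

- an *inner step* if it stays within a passage through a stage;
- a *link* if it joins two stages of the same tour;
- a *return* if it joins two tours.

Assign to step $s$ the price
$$\kappa_s=\begin{cases}5\nu_l^2+\sigma_k^2/N_l&\text{for an inner step of a stage } l \text{ in } G_k,\\ 5\nu_l^2&\text{for an inner step of the stage } l=R_j,\\ 3\cdot2^{-l}&\text{for a link leaving stage } l,\\ 2+\sum_{k\le j}M_k^2&\text{for the return leaving tour } j.\end{cases}$$
The inner steps and links of one tour have total price at most $\sum_l8\cdot2^{-l}+\sum_k2^{-k}=9$.

*Step 3: The points.* Let $X=\ell^2(\mathbb R)\oplus\ell^2(\mathbb C)\oplus\ell^2(\mathbb R)$, regarded as a real Hilbert space. We define $a_s=(a_s',a_s'',a_s''')$.

At the start of tour $j$, coordinate $k$ of $a'$ is $0$ for $k\le j$ and $-2^{-k}$ for $k>j$. It then changes as follows.

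- An inner step of a stage $l$ in $G_k$ adds $\sigma_k/N_l$ to coordinate $k$. So $G_k$ raises this coordinate from $0$ to $M_k$.
- An inner step of the stage $l=R_j$ adds $2^{-j-1}/N_l$ to coordinate $j+1$. So $R_j$ raises this coordinate to $0$.
- A link leaves $a'$ unchanged.
- The return resets coordinates $1,\dots,j$ to $0$.

Let $\omega=e^{2\pi\mathrm i/3}$. Coordinate $l$ of $a_s''$ is
$$0\ \text{ if } l<l(s),\qquad\nu_l\,\omega^s\ \text{ if } l=l(s),\qquad\mathrm i\,\epsilon_l\,\omega^s\ \text{ if } l>l(s).$$

Let $\{e_s\}_{s\ge0}$ be the standard basis of the third summand. Put $B_j=2\sum\sqrt{\kappa_s}\,e_s$, where the sum runs over the inner steps and links of tour $j$ and, if $j\ge2$, the return entering tour $j$. Then
$$\|B_{j+1}\|^2\le4\Big(11+\sum_{k\le j}M_k^2\Big)=2^{-j-1}M_{j+1}. \tag{4.2}$$
Put $a_0'''=B_1$ and
$$a_{s+1}'''-a_s'''=-\sqrt{\kappa_s}\,e_s-\sqrt{\kappa_{s-1}}\,e_{s-1}+g_s, \tag{4.3}$$
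omitting the second term when $s=0$. Here $g_s=B_{j+1}/N_l$ for an inner step of the stage $l=R_j$, and $g_s=0$ otherwise.

All coordinates of $a_t'''$ are nonnegative. Coordinate $s$ of $a_t'''$ equals $2\sqrt{\kappa_s}$ for $t=s$, equals $\sqrt{\kappa_s}$ for $t=s+1$, and vanishes for $t\ge s+2$. In particular, $a_{s+1}\ne a_s$.

At the second index of each tour, the three components have norms at most $2$, $1$ and $6$, respectively. At the last index of tour $j$, we have $\|a_s\|\ge M_j$. This proves the assertions about the norms.

*Step 4: Proof of (4.1).* The first two terms of (4.3) contribute exactly $\kappa_s$ to the inner product in (4.1). So it suffices to show that
$$P+Q+S\ge-\kappa_s, \tag{4.4}$$
where
$$P=\langle a_{s+1}'-a_s',a_t'-a_{s+1}'\rangle,\quad Q=\langle a_{s+1}''-a_s'',a_t''-a_{s+1}''\rangle,\quad S=\langle g_s,a_t'''-a_{s+1}'''\rangle.$$
Coordinate $l'$ of $a''$ always has modulus at most $\nu_{l'-1}/2$. Hence, for any $l$, the coordinates $l'\ge l$ contribute to $Q$ at least
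$$-\sum_{l'\ge l}\nu_{l'-1}^2\ge-\tfrac43\nu_{l-1}^2. \tag{4.5}$$

Case 1: Step $s$ is a link leaving stage $l$. Then $P=S=0$, and only coordinates $l'\ge l$ of $a''$ change. By (4.5), $Q\ge-\frac43\,4^{1-l}\ge-3\cdot2^{-l}$. This gives (4.4).

Case 2: Step $s$ is the return leaving tour $j$. Then $P\ge-\sum_{k\le j}M_k^2$, $Q\ge-2$ and $S=0$. This gives (4.4).

In the remaining cases, $s$ is an inner step of a stage $l$. For the real inner product on $\mathbb C$,
$$\langle\omega^{s+1}-\omega^s,\ \mathrm i\,\omega^t\rangle=\frac{\sqrt3}{2}\quad\text{if } t-s\equiv0\text{ or }1\pmod3.$$
This is where the three colours are used. If $l(t)<l$, coordinate $l$ contributes $\frac{\sqrt3}2\nu_l\epsilon_l-\frac32\nu_l^2$ to $Q$. Otherwise it contributes at least $-3\nu_l^2$. Applying (4.5) to the coordinates $l'\ge l+1$, we obtain
$$Q\ge-5\nu_l^2\ \text{ always},\qquad Q\ge D_l/N_l-5\nu_l^2\ \text{ if } l(t)<l. \tag{4.6}$$

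Case 3: Stage $l$ belongs to $G_k$. Then $S=0$, and index $s$ lies in a tour $j\ge k$. From that tour on, coordinate $k$ of $a'$ stays in $[0,M_k]$.

- If $l(t)<l$, then $P\ge-\sigma_kM_k/N_l\ge-D_l/N_l$.
- If $l(t)=l$, then $P\ge-\sigma_k^2/N_l$.
- If $l(t)>l$, then $l(t)$ is a later stage of $G_k$, a stage of some $G_{k'}$ with $k'>k$, or some $R_{j'}$ with $j'\ge j\ge k$. In each case, coordinate $k$ of $a_t'$ is at least that of $a_{s+1}'$. So $P\ge0$.

Together with (4.6), each alternative gives (4.4).

Case 4: Stage $l$ is $R_j$. Then $P\ge0$. By (4.2) and the nonnegativity of the coordinates of $a_t'''$,
$$S\ge-\|B_{j+1}\|^2/N_l\ge-2^{-j-1}M_{j+1}/N_l.$$

- If $l(t)<l$, then $P+S\ge-D_l/N_l$.
- If $l(t)=l$, then $t$ is a later index of the only passage through $R_j$. So $S\ge0$.
- If $l(t)>l$, then $l(t)$ belongs to some $G_k$ with $k\ge j+2$ or is some $R_{j'}$ with $j'\ge j+1$. So coordinate $j+1$ of $a_t'$ equals $M_{j+1}$. Hence $P\ge2^{-j-1}M_{j+1}/N_l$ and $P+S\ge0$.

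Again (4.6) gives (4.4). □

We next map this path into a ball by Lemma 2.3 and follow it by projections. Following a curve by alternating between a cone and a hyperplane is an idea of Hundal [7]; see also [2].

**Theorem 4.1.** *The following examples exist in a separable infinite-dimensional Hilbert space. In (ii) and (iii), $b=\frac12$, $\tau=1$, $\theta_n=1$, and $Fx=x-u$ for a suitable vector $u$.*

(i) *There are four closed convex cones, one of them a hyperplane, and a sequence $z_{n+1}=P_nz_n$ that does not converge weakly. Here each $P_n$ is the metric projection onto one of the cones, and each cone is used infinitely often.*

(ii) *There are three nonexpansive mappings with a common fixed point and a schedule satisfying (W) such that Algorithm 3.1 does not converge strongly to $p$ from any starting point.*

(iii) *There are six nonexpansive mappings with a common fixed point and an order using each infinitely often with the following property. For every $\{\alpha_n\}\subset[0,1]$ with $\sum\alpha_n=\infty$ and every starting point, Algorithm 3.1 does not converge strongly to $p$.*

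*Proof.* *Step 1: A bounded path.* Divide the side $[a_s,a_{s+1}]$ from Lemma 4.1 into equal pieces whose squared lengths sum to at most $2^{-s}$. Give these pieces the colour $s\bmod3$. List all pieces in order as $[y_n,y_{n+1}]$, $n\ge0$, and write $c(n)$ for their colours. If $k>n$ and $c(k)=c(n)$, then
$$\langle y_{n+1}-y_n,\ y-y_{n+1}\rangle\ge0,\quad\forall y\in[y_k,y_{k+1}]. \tag{4.7}$$
This is clear for pieces of the same side. For different sides it follows from (4.1).

Take $\Phi:X\to H$ from Lemma 2.3, and put
$$\varrho_n=\exp\Big(-\sum_{k<n}\|y_{k+1}-y_k\|^2\Big)\in[e^{-2},1],\qquad w_n=\varrho_n\Phi(y_n),\qquad d_n=w_{n+1}-w_n.$$
For $y\in X$,
$$\langle d_n,\Phi(y)\rangle=\varrho_n\Big(e^{-\|y_{n+1}-y_n\|^2-\|y-y_{n+1}\|^2}-e^{-\|y-y_n\|^2}\Big),$$
and this has the sign of $\langle y_{n+1}-y_n,y-y_{n+1}\rangle$. Hence, by (4.7),
$$\langle d_n,w_{n+1}\rangle=0,\qquad\langle d_n,x\rangle\ge0\ \text{ for } x\in[w_k,w_{k+1}],\ k>n,\ c(k)=c(n). \tag{4.8}$$
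Since $\|w_{n+1}\|<\|w_n\|\le1$, we also have $0<\|d_n\|\le1$.

Along a subsequence with $\|y_n\|\to\infty$, we have $\langle w_n,\Phi(y)\rangle\to0$ for every $y$. So $0$ is a weak cluster point of $\{w_n\}$. Along a bounded subsequence of $\{y_n\}$, the numbers $\langle w_n,\Phi(0)\rangle$ are bounded away from zero. So $\{w_n\}$ also has a weak cluster point $\xi\ne0$. All products $\langle w_k,w_n\rangle$ are positive, and therefore $\langle\xi,w_n\rangle\ge0$ for all $n$.

*Step 2: The cones.* Put $\varepsilon=\|\xi\|/8$ and $\chi_0=1$. Given $\chi_n>0$, choose an integer $m_n\ge1$ such that
$$\vartheta_n:=(1+\chi_n^2\|d_n\|^2)^{-m_n}\le2^{-n-1}\varepsilon,$$
and put $\chi_{n+1}=\chi_n\vartheta_n\|d_n\|^2\le\chi_n$. In $H\oplus\mathbb R$, let $Z=H\times\{0\}$ and
$$K_c=\{(x,\zeta):\ \zeta+\chi_n\langle d_n,x\rangle\ge0\ \text{ for all } n \text{ with } c(n)=c\},\qquad c=0,1,2.$$
Identify $Z$ with $H$, and let $T_c$ be the restriction of $P_ZP_{K_c}$ to $H$.

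Fix $n$, and let $c=c(n)$. Let $0<\vartheta\le1$ be such that $\vartheta'=\vartheta/(1+\chi_n^2\|d_n\|^2)\ge\vartheta_n$. Since $\langle d_n,w_{n+1}\rangle=0$, the projection of $(w_{n+1}-\vartheta d_n,0)$ onto the half-space with index $n$ is
$$\big(w_{n+1}-\vartheta'd_n,\ \chi_n\vartheta'\|d_n\|^2\big).$$
Its first component lies in $[w_n,w_{n+1}]$, and its second component is at least $\chi_{n+1}$. By (4.8), it satisfies the inequalities of $K_c$ with index $k<n$. It also satisfies those with $k>n$, because $|\chi_k\langle d_k,x\rangle|\le\chi_{n+1}$ for $\|x\|\le1$. So this point is also the projection onto $K_c$.

Starting from $\vartheta=1$, we conclude that
$$T_c^jw_n\in[w_n,w_{n+1}]\quad(0\le j\le m_n),\qquad\|T_c^{m_n}w_n-w_{n+1}\|\le2^{-n-1}\varepsilon.$$

Let $\{f_k\}$ be the orbit of $f_0=w_0$ obtained by applying $T_{c(0)}$ exactly $m_0$ times, then $T_{c(1)}$ exactly $m_1$ times, and so on. The mappings are nonexpansive. Hence the orbit is within $\varepsilon$ of $w_n$ at the start of block $n$, and within $\varepsilon$ of $[w_n,w_{n+1}]$ during that block. Consequently,
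$$\langle\xi,f_k\rangle\ge-\tfrac18\|\xi\|^2\ \text{ for all } k,\qquad\langle\xi,f_k\rangle\ge\tfrac34\|\xi\|^2\ \text{ for infinitely many } k. \tag{4.9}$$
Also $\langle\xi,f_k\rangle\le\frac14\|\xi\|^2$ for infinitely many $k$. So $\{f_k\}$ does not converge weakly. It is a subsequence of a sequence of successive projections onto $Z,K_0,K_1,K_2$, in which each set is used infinitely often. This proves (i).

*Step 3: Three constraints.* For $x,y\in H$,
$$\langle T_cx-T_cy,x-y\rangle=\langle P_{K_c}x-P_{K_c}y,x-y\rangle\ge\|P_{K_c}x-P_{K_c}y\|^2\ge\|T_cx-T_cy\|^2.$$
Hence $U_c=2T_c-I$ is nonexpansive and fixes $0$, and $T_c=\frac12(I+U_c)$. By the demiclosedness principle for nonexpansive mappings, each $U_c$ defines a constraint in the sense of Section 3.

Since $\|T_cx\|^2\le\|x\|^2-\|x-P_{K_c}x\|^2$, every fixed point of $T_c$ lies in $K_c$. So a common fixed point $q$ satisfies $\langle d_n,q\rangle\ge0$ for all $n$. The sequence $\langle w_n,q\rangle$ is then monotone and bounded. Both $0$ and $\xi$ are weak cluster points of $\{w_n\}$, so $\langle\xi,q\rangle=0$. With $u=\xi$, it follows that $p=0$.

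Run Algorithm 3.1 in the order that generates $\{f_n\}$, and suppose that $x_n\to0$. Then $t_n\to0$. Since $x_{n+1}=t_n+\alpha_n(u-t_n)$ and $\|t_n-f_{n+1}\|\le\|x_n-f_n\|$, we get
$$\begin{aligned}\|x_{n+1}-f_{n+1}\|^2&\le\|x_n-f_n\|^2+2\alpha_n\langle u-t_n,\ x_{n+1}-f_{n+1}\rangle\\&=\|x_n-f_n\|^2-2\alpha_n\big(\langle u,f_{n+1}\rangle+o(1)\big).\end{aligned} \tag{4.10}$$

By (4.9), we can choose $k_1<k_2<\cdots$ such that $\langle\xi,f_{k_j+1}\rangle\ge\frac34\|\xi\|^2$ and all three mappings are used strictly between $k_j$ and $k_{j+1}$. Put $\alpha_{k_j}=1/j$, and $\alpha_n=0$ for all other $n$. An interval admitted in the definition of $W_i(n)$ contains at most one $k_j$, and its left endpoint tends to infinity with $n$. So (W) holds. Summing (4.10) gives $\|x_n-f_n\|^2\to-\infty$, which is impossible. This proves (ii).

*Step 4: Six constraints.* On $H\oplus H$, take the six mappings $U_c\oplus I$ and $I\oplus U_c$, and put $u=(\xi,\xi)$. Again $p=0$.

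Start from $(f_0,f_0)$. Advance the first component along $\{f_k\}$ to the next index with $\langle\xi,f_k\rangle\ge\frac34\|\xi\|^2$. Then do the same with the second component, and continue alternately. This order uses each mapping infinitely often. After the first turn, one of the two components always rests at such an index. By (4.9), the inner product of the resulting orbit with $u$ is eventually at least $\frac58\|\xi\|^2$. Inequality (4.10), applied to this orbit, excludes $x_n\to0$ whenever $\sum\alpha_n=\infty$. This proves (iii). □
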